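# Sharp error bounds for generalized singular vectors computed from augmented matrix pairs, and the choice of formulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized singular value decomposition (GSVD) of $(A,B)$ can be computed from either of two augmented eigenvalue problems. Huang and Jia bounded the errors of the recovered vectors by multiples of $\kappa(B)^2$ for the first problem and $\kappa(A)^2$ for the second, and chose between the problems accordingly. We work in their normwise backward error model, with $\|A\|=\|B\|=1$, and require only the stacked matrix to have full column rank. We prove bounds in which neither condition number appears. For every such pair and every simple, finite, nonzero generalized singular value $\sigma$, our constants are attained to first order, so they give the exact condition numbers of all three recovered vectors. If $\sigma<1$, these condition numbers for the first formulation never exceed those for the second by more than a factor $2\sqrt2$, and they can be smaller by a factor of order $1/\sigma$. If $\sigma>1$, the roles are reversed. The proper choice thus depends on the desired component rather than on the pair.

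**Keywords** Generalized singular value decomposition · generalized singular vector · augmented matrix pair · backward error · condition number

**Mathematics Subject Classification** 65F15 · 65F35 · 15A12 · 15A18

## 1 Introduction

The GSVD goes back to Van Loan [19] and to Paige and Saunders [14]. Let $A\in\mathbb R^{m\times n}$ and $B\in\mathbb R^{p\times n}$, $n\ge2$, be such that $M=\begin{bmatrix}A\\B\end{bmatrix}$ has full column rank. Then there is a nonsingular $X=[x_1,\dots,x_n]$ with

$$AX=UC,\qquad BX=VS,\qquad C=\operatorname{diag}(\alpha_j),\quad S=\operatorname{diag}(\beta_j),\tag{1.1}$$

where $\alpha_j,\beta_j\ge0$ and $\alpha_j^2+\beta_j^2=1$. We set the column $u_j$ of $U$ to zero if $\alpha_j=0$, and the column $v_j$ of $V$ to zero if $\beta_j=0$. The other columns of each matrix are orthonormal. The generalized singular values are $\sigma_j=\alpha_j/\beta_j\in[0,\infty]$. The desired component $(\alpha,\beta,u,v,x)$ is the one with index 1, and we assume $0<\sigma=\alpha/\beta<\infty$.

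Following Hochstenbach [7], one can compute this component from either of the pairs

$$(\widehat A,\widehat B)=\left(\begin{bmatrix}0&A\\A^T&0\end{bmatrix},\begin{bmatrix}I&0\\0&B^TB\end{bmatrix}\right),\tag{1.2}$$

$$(\widetilde B,\widetilde A)=\left(\begin{bmatrix}0&B\\B^T&0\end{bmatrix},\begin{bmatrix}I&0\\0&A^TA\end{bmatrix}\right).\tag{1.3}$$

They have the eigenpairs $(\sigma,y)$ and $(1/\sigma,z)$, respectively, where

$$y=\begin{bmatrix}\beta u\\x\end{bmatrix},\qquad z=\begin{bmatrix}\alpha v\\x\end{bmatrix}.$$

Given a computed eigenvector $\hat y=[\hat u^T,\hat x^T]^T$ of (1.2), one takes $\hat u$, $\hat x$ and $\hat v=B\hat x$ as approximate directions of $u$, $x$ and $v$. For (1.3) one writes $\tilde z=[\tilde v^T,\tilde x^T]^T$ and takes $\tilde u=A\tilde x$.

Huang and Jia [8] asked which formulation is the more accurate. Let $A$ and $B$ have full column rank and unit norm, and let $(\hat\sigma,\hat y)$ be an eigenpair of $(\widehat A+E,\widehat B+F)$. Their main result on the vectors [8, Theorem 3.4] reads

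$$\sin\angle(\hat x,x)\le\frac{\|y\|}{\|x\|}\,\Gamma,\qquad \sin\angle(\hat u,u),\ \sin\angle(\hat v,v)\le\frac{\|y\|}{\beta}\,\Gamma,\qquad \Gamma=\frac{\kappa(B)^2\,\|\hat\sigma F-E\|}{\min\{\hat g,\hat\sigma\}},\tag{1.4}$$

where $\hat g=\min_{j\ge2}|\sigma_j-\hat\sigma|$. (We keep the factor $\|\hat\sigma F-E\|$ from their proof; their statement has $(\|E\|^2+\hat\sigma^2\|F\|^2)^{1/2}$ in its place.) The bounds for (1.3) contain $\kappa(A)^2$. Assuming that one of the two matrices is well conditioned, they concluded that this matrix should be the one in the cross product.

Later work has kept this view. The factor $\kappa(B)^2$ is one motivation for the cross-product free method in [9], and the recent solvers [13, 15] name (1.3) as the alternative when $B$ is ill conditioned. Zwaan [21] avoids cross products by enlarging the pencil. Bounds governed by the conditioning of $M$ are known in other settings:

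- for perturbations of $A$ and $B$ themselves [12, 17, 18];
- for the values computed by the method of [9];
- for joint bidiagonalization with inexact inner iterations [11].

Fang and Jia [4] bound the errors of Ritz vectors in the $M^TM$ inner product, using the gap between squared values. To our knowledge, (1.4) is still the best available estimate for the vectors recovered from (1.2).

In this paper we replace (1.4) by sharp bounds, in the same error model.

1. The errors of $\hat x,\hat u,\hat v$ have bounds free of $\kappa(A)$ and $\kappa(B)$, even if both matrices are rank deficient. The bounds hold for any backward error when $\hat\sigma>0$ differs from the unwanted values (Theorem 3.1). They extend to separated clusters (Theorem 3.5).
2. For every pair and every simple $\sigma$, the bounds of Theorem 3.1 are attained to first order (Theorem 3.3).
3. For simple $\sigma<1$, the condition numbers under (1.2) are at most $2\sqrt2$ times those under (1.3). For $\sigma>1$ the reverse holds (Theorem 4.2). A rule that selects one formulation for the whole pair can lose an unbounded factor (Example 5.2).
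4. With this choice, the condition numbers of the vectors are at most $4\|x\|$ times those inherent in the GSVD (Theorem 4.3).

The third result has a precedent in the polynomial eigenvalue problem, where Higham, Mackey and Tisseur [6] choose between two linearizations according to whether $|\lambda|$ is below or above 1.

Section 2 expresses the errors through the residual, and Section 3 derives the bounds and condition numbers. Section 4 compares the formulations, Section 5 gives examples, and Section 6 concludes.

Throughout, $\|\cdot\|$ is the 2-norm and $\kappa(\cdot)$ is the corresponding condition number. We scale so that $\|A\|=\|B\|=1$. This does not change the directions of the generalized singular vectors, and it gives the four matrices in (1.2) and (1.3) unit norm. Since $MX$ has orthonormal columns, the number $\xi=\|X\|=\|M^\dagger\|$ satisfies

$$\kappa(M)\ge\xi\ge\|x_j\|\ge\max\{\alpha_j,\beta_j\}\ge\tfrac1{\sqrt2},\qquad \sigma_{\min}(X)\ge\tfrac1{\sqrt2}.\tag{1.5}$$

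The matrices $X_2,U_2,V_2,C_2,S_2$ are the parts of (1.1) with indices $j\ge2$. The columns of $U_0$ form an orthonormal basis of the null space of $A^T$. We put $\nu=0$ if this space is trivial and $\nu=1$ otherwise. Finally, $P=I-xx^T/\|x\|^2$.

Each result for (1.2) gives one for (1.3) on interchanging $(A,\alpha,u)$ with $(B,\beta,v)$. Tildes mark the quantities so obtained.

## 2 Perturbation analysis of the augmented matrix pairs

Let $\hat\sigma=\hat\alpha/\hat\beta$ with $\hat\alpha,\hat\beta>0$ and $\hat\alpha^2+\hat\beta^2=1$, and let $\hat y\ne0$ be real. We say that $(\hat\sigma,\hat y)$ has *backward error at most* $\epsilon$ if there are real $E,F$ with

$$(\widehat A+E)\hat y=\hat\sigma(\widehat B+F)\hat y,\qquad\|E\|,\|F\|\le\epsilon.\tag{2.1}$$

The residual $r=(\hat\beta\widehat A-\hat\alpha\widehat B)\hat y$ has the two blocks

$$r_1=\hat\beta A\hat x-\hat\alpha\hat u,\qquad r_2=\hat\beta A^T\hat u-\hat\alpha B^TB\hat x.\tag{2.2}$$

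The first lemma is standard; see [5].

**Lemma 2.1.** *Relation (2.1) holds for some $E,F$ if and only if $\|r\|\le(\hat\alpha+\hat\beta)\epsilon\|\hat y\|$. The matrices $E,F$ can then be taken symmetric.*

*Proof.* The equation in (2.1) says that $r=(\hat\alpha F-\hat\beta E)\hat y$, which gives necessity. Conversely, let $r\ne0$, and let $Q$ be a symmetric orthogonal matrix mapping $\hat y/\|\hat y\|$ to $r/\|r\|$. Take $F=-E=\|r\|Q/((\hat\alpha+\hat\beta)\|\hat y\|)$. ∎

The chordal distance is $\chi(\sigma_j,\hat\sigma)=|\hat\beta\alpha_j-\hat\alpha\beta_j|$. Suppose that the gap $\hat\chi=\min_{j\ge2}\chi(\sigma_j,\hat\sigma)$ is positive. Then the numbers

$$d_j=\hat\beta^2\alpha_j^2-\hat\alpha^2\beta_j^2,\qquad j\ge2,$$

are nonzero. With $D=\operatorname{diag}(d_j)$, define

$$H=D^{-1}\big[\hat\beta C_2U_2^T,\ \hat\alpha X_2^T\big],\qquad G=D^{-1}\big[\hat\alpha S_2^2U_2^T,\ \hat\beta C_2X_2^T\big].\tag{2.3}$$

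**Lemma 2.2.** *Let $\hat\chi>0$, and write $\hat x=c_1x+X_2c$. Then*

$$c=Hr,\qquad U_2^T\hat u=Gr,\qquad U_0^T\hat u=-U_0^Tr_1/\hat\alpha.$$

*Proof.* Eliminating $\hat u$ from (2.2) gives

$$(\hat\beta^2A^TA-\hat\alpha^2B^TB)\hat x=\hat\beta A^Tr_1+\hat\alpha r_2.\tag{2.4}$$

Premultiplying by $X_2^T$ yields $Dc=\hat\beta C_2U_2^Tr_1+\hat\alpha X_2^Tr_2$, that is, $c=Hr$. The first equation of (2.2) now gives

$$\hat\alpha U_2^T\hat u=\hat\beta C_2c-U_2^Tr_1=D^{-1}\big((\hat\beta^2C_2^2-D)U_2^Tr_1+\hat\alpha\hat\beta C_2X_2^Tr_2\big).$$

Since $\hat\beta^2C_2^2-D=\hat\alpha^2S_2^2$, the right-hand side equals $\hat\alpha Gr$. The last identity follows from $U_0^TA=0$. ∎

Diagonalizing a cross-product residual by $X$ is also the device used for the values in [9, Theorem 2.3]. What matters here is that $H$ and $G$ contain no inverse of $S_2$. The analysis in [8] uses the $\widehat B$-orthonormal eigenvectors, which contain $x_j/\beta_j$, and bounds their norm separately from the eigenvalue differences. In (2.3) the contributions of $\sigma_j$ and $-\sigma_j$ are combined, and the factors $1/\beta_j$ have cancelled.

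We also need to control the sizes of the blocks of $\hat y$.

**Lemma 2.3.** *It always holds that*

$$\big|\,\|\hat v\|^2-\|\hat u\|^2\big|\le\|r\|\,\|\hat y\|/\hat\alpha.\tag{2.5}$$

*If (2.1) holds with*

$$\epsilon\le\frac{\hat\alpha\hat\beta^2}{30\,\xi^2},\tag{2.6}$$

*then $\|\hat y\|\le\frac32\|\hat x\|$ and $\|\hat y\|\le(2\xi/\hat\beta)\min\{\|\hat u\|,\|\hat v\|\}$.*

*Proof.* By (2.2), $\hat u^Tr_1-\hat x^Tr_2=\hat\alpha(\|\hat v\|^2-\|\hat u\|^2)$, which proves (2.5).

Now scale so that $\|\hat y\|=1$, and put $\rho=\|r\|$ and $\mu=\rho\xi^2/(\hat\alpha\hat\beta^2)$. Lemma 2.1 and (2.6) give $\mu\le\sqrt2/30<1/20$. By (1.5), $\rho/\hat\alpha\le2\mu\hat\beta^2$.

We have $\|\hat x\|^2\le\xi^2(\|A\hat x\|^2+\|\hat v\|^2)$ and $\|A\hat x\|\le\hat\sigma\|\hat u\|+\rho/\hat\beta$. Together with (2.5) and $\|\hat u\|\le1$, these give

$$\|\hat x\|^2\le\frac{\xi^2}{\hat\beta^2}\|\hat u\|^2+\mu(2\hat\alpha^2+\hat\alpha\rho+\hat\beta^2)\le\frac{\xi^2}{\hat\beta^2}\|\hat u\|^2+2\mu.$$

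Add $\|\hat u\|^2$ to both sides and use $1\le2\xi^2/\hat\beta^2$. This gives $\|\hat u\|^2\ge(1-2\mu)\hat\beta^2/(3\xi^2)$, and then (2.5) gives $\|\hat v\|^2\ge(1-5\mu)\hat\beta^2/(3\xi^2)$. Both lower bounds are at least $\hat\beta^2/(4\xi^2)$.

Finally, $\|\hat x\|^2\ge\|\hat v\|^2\ge1-\|\hat x\|^2-2\mu$. Hence $\|\hat x\|^2\ge9/20>4/9$. ∎

## 3 The accuracy of generalized singular vectors

### 3.1 Error bounds

For $\hat\chi>0$ define

$$K_x(\hat\sigma)=\|PX_2H\|,\qquad K_u(\hat\sigma)=\max\{\|G\|,\nu/\hat\alpha\},\qquad K_v(\hat\sigma)=\|S_2H\|.$$

The following is our main theorem.

**Theorem 3.1.** *Let $\hat\chi>0$, $\hat u\ne0$ and $\hat v\ne0$. Then*

$$\sin\angle(\hat x,x)\le K_x\frac{\|r\|}{\|\hat x\|},\qquad\sin\angle(\hat u,u)\le K_u\frac{\|r\|}{\|\hat u\|},\qquad\sin\angle(\hat v,v)\le K_v\frac{\|r\|}{\|\hat v\|}.\tag{3.1}$$

*The constants satisfy*

$$K_x\le\frac{\sqrt2\,\xi^2}{\hat\beta\hat\chi},\qquad K_u\le\max\Big\{\frac{\xi}{\hat\chi},\frac{\nu}{\hat\alpha}\Big\},\qquad K_v\le\frac{\xi}{\hat\chi}.\tag{3.2}$$

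*If $B$ has full column rank, they also satisfy*

$$\hat\beta K_x\le\frac{\kappa(B)^2}{\hat g},\qquad\hat\beta K_u\le\max\Big\{\frac{\kappa(B)}{\hat g},\frac{\nu}{\hat\sigma}\Big\},\qquad\hat\beta K_v\le\frac{\kappa(B)}{\hat g}.\tag{3.3}$$

*Proof.* We have $P\hat x=PX_2c$ and $\hat v=c_1\beta v+V_2S_2c$. Moreover, $\mathbb R^m$ is the orthogonal sum of the ranges of $u$, $U_2$ and $U_0$. Lemma 2.2 therefore gives the equalities

$$\begin{aligned}\|\hat x\|\sin\angle(\hat x,x)&=\|PX_2Hr\|,\\ \|\hat v\|\sin\angle(\hat v,v)&=\|S_2Hr\|,\\ \|\hat u\|\sin\angle(\hat u,u)&=\|G_+r\|,\qquad G_+=\begin{bmatrix}G\\ -\hat\alpha^{-1}[U_0^T,\ 0]\end{bmatrix}.\end{aligned}\tag{3.4}$$

The two block rows of $G_+$ are orthogonal because $U_2^TU_0=0$. Hence $\|G_+\|=K_u$, and (3.1) follows.

For diagonal matrices $\Lambda=\operatorname{diag}(\lambda_j)$ and $\Lambda'=\operatorname{diag}(\lambda_j')$ and any conforming matrix $W$, applying the transpose to a vector shows that

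$$\big\|[\Lambda U_2^T,\ \Lambda'W^T]\big\|^2\le\max_j\big(\lambda_j^2+\|W\|^2\lambda_j'^2\big).\tag{3.5}$$

Put $\tau_j^2=\hat\beta^2\alpha_j^2+\hat\alpha^2\beta_j^2$. Then

$$|d_j|=\chi(\sigma_j,\hat\sigma)\,(\hat\beta\alpha_j+\hat\alpha\beta_j)\ge\hat\chi\tau_j.\tag{3.6}$$

Using $\beta_j\le\xi$, $1\le2\xi^2$ and $\hat\alpha^2=\hat\sigma^2\hat\beta^2\alpha_j^2+\hat\alpha^2\beta_j^2$, we obtain

$$\begin{aligned}\hat\alpha^2\beta_j^4+\xi^2\hat\beta^2\alpha_j^2&\le\xi^2\tau_j^2,\\ \beta_j^2(\hat\beta^2\alpha_j^2+\xi^2\hat\alpha^2)&\le\xi^2\tau_j^2,\\ \hat\beta^2\alpha_j^2+\xi^2\hat\alpha^2&\le\xi^2(2+\hat\sigma^2)\tau_j^2\le2\xi^2\tau_j^2/\hat\beta^2.\end{aligned}$$

By (3.5) with $W=X_2$ and by (3.6), these three lines give, in order,

$$\|G\|\le\xi/\hat\chi,\qquad\|S_2H\|\le\xi/\hat\chi,\qquad\|H\|\le\sqrt2\,\xi/(\hat\beta\hat\chi).$$

Since $\|PX_2\|\le\xi$, this proves (3.2).

If $B$ has full column rank, put $W=X_2S_2^{-1}$ and $\Sigma_2=C_2S_2^{-1}$. From $BW=V_2$ we get $\|W\|\le\|B^\dagger\|=\kappa(B)$. Also,

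$$\hat\beta S_2H=(\Sigma_2^2-\hat\sigma^2I)^{-1}[\Sigma_2U_2^T,\ \hat\sigma W^T],\qquad\hat\beta G=(\Sigma_2^2-\hat\sigma^2I)^{-1}[\hat\sigma U_2^T,\ \Sigma_2W^T].$$

By (3.5) and $(\sigma_j^2+\hat\sigma^2)^{1/2}\le\sigma_j+\hat\sigma$, both matrices have norm at most $\kappa(B)/\hat g$. Since $X_2H=WS_2H$, we obtain (3.3). ∎

To compare (3.1) with (1.4), note that $\|r\|\le\hat\beta\|\hat\sigma F-E\|\,\|\hat y\|$. The ratios $\|\hat y\|/\|\hat x\|$, $\|\hat y\|/\|\hat u\|$ and $\|\hat y\|/\|\hat v\|$ are the computed counterparts of the prefactors in (1.4), and they tend to those prefactors as $\hat y\to y$. Apart from this replacement, (3.3) shows that (3.1) is never weaker than (1.4). It also removes a full factor $\kappa(B)$ for both left vectors, and it removes the distance to zero for $x$ and $v$. The estimates (3.2) remove $\kappa(B)$ altogether.

The computed ratios can be eliminated when the backward error is small.

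**Corollary 3.2.** *Under (2.1), (2.6) and $\hat\chi>0$,*

$$\sin\angle(\hat x,x),\ \sin\angle(\hat v,v)\le\frac{3\xi^2\epsilon}{\hat\beta\hat\chi},\qquad\sin\angle(\hat u,u)\le\frac{3\xi\epsilon}{\hat\beta}\max\Big\{\frac\xi{\hat\chi},\frac\nu{\hat\alpha}\Big\}.$$

*Proof.* Combine (3.1), (3.2), Lemma 2.3 and $\|r\|\le\sqrt2\,\epsilon\|\hat y\|$. ∎

### 3.2 Exact condition numbers

Let $\sigma$ be simple, meaning that $\sigma_j\ne\sigma$ for $j\ge2$. A Schur complement shows that $\det(\widehat A-\lambda\widehat B)$ is a nonzero multiple of $\lambda^{m-n}\prod_j(\alpha_j^2-\lambda^2\beta_j^2)$. Hence $\sigma$ is a simple eigenvalue of a regular pencil.

For small $\epsilon$, each perturbed pair in (2.1) therefore has exactly one eigenvalue $\hat\sigma$ near $\sigma$, and this eigenvalue is real. With a suitable scaling, $(\hat\sigma,\hat y)\to(\sigma,y)$ uniformly in $E,F$ as $\epsilon\to0$. Define

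$$\hat\kappa_x=\limsup_{\epsilon\to0}\ \sup_{\|E\|,\|F\|\le\epsilon}\frac{\sin\angle(\hat x,x)}{\epsilon}.$$

Define $\hat\kappa_u$ and $\hat\kappa_v$ in the same way, and $\hat\kappa_\sigma$ with $\chi(\sigma,\hat\sigma)$ as the numerator.

**Theorem 3.3.** *If $\sigma$ is simple, then*

$$\hat\kappa_x=(\alpha+\beta)\frac{\|y\|}{\|x\|}K_x(\sigma),\qquad\hat\kappa_u=(\alpha+\beta)\frac{\|y\|}{\beta}K_u(\sigma),\qquad\hat\kappa_v=(\alpha+\beta)\frac{\|y\|}{\beta}K_v(\sigma),$$

*and $\hat\kappa_\sigma=(\alpha+\beta)\|y\|^2/(2\beta)$. Each value is attained by symmetric perturbations.*

*Proof.* For the vectors, Lemma 2.1, (3.1) and continuity show that the stated values are upper bounds.

For the reverse inequalities, fix a unit vector $q$ and a symmetric orthogonal $Q$ with $Qy=\|y\|q$. Take $F=-E=\epsilon Q$. Then

$$r=(\hat\alpha+\hat\beta)\epsilon Q\hat y=(\alpha+\beta)\|y\|\epsilon\,q+o(\epsilon).$$

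Choose $q$ to be a dominant right singular vector of $PX_2H$, $G_+$ or $S_2H$, evaluated at $\hat\sigma=\sigma$. The corresponding equality in (3.4) then gives the stated value.

For the generalized singular value, $\widehat Ay=\sigma\widehat By$ implies

$$y^Tr=\beta^{-1}(\hat\beta\alpha-\hat\alpha\beta)\,y^T\widehat B\hat y,$$

and $y^T\widehat B\hat y\to2\beta^2$. Thus $\chi(\sigma,\hat\sigma)=(1+o(1))\,|y^Tr|/(2\beta)$. Lemma 2.1 gives the upper bound, and $q=y/\|y\|$ attains it. ∎

The formula for $\hat\kappa_\sigma$ is the classical one [5, 16]. It agrees with [8, Theorem 2.3] to first order, up to the factor $(\alpha+\beta)/\sqrt2$. General formulas for the sensitivity of a whole eigenvector are given in [5]. Theorem 3.3 treats the three recovered vectors separately, which is necessary because their sensitivities can have different orders of magnitude.

From now on, whenever condition numbers are discussed, $D$, $H$ and $G$ are evaluated at $\hat\sigma=\sigma$. Then $d_j=\alpha_j^2-\alpha^2$. With $\widetilde H=D^{-1}[\alpha S_2V_2^T,\ \beta X_2^T]$, the theorem applied to (1.3) gives in particular

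$$\tilde\kappa_x=(\alpha+\beta)\frac{\|z\|}{\|x\|}\|PX_2\widetilde H\|,\qquad\tilde\kappa_u=(\alpha+\beta)\frac{\|z\|}{\alpha}\|C_2\widetilde H\|.\tag{3.7}$$

**Corollary 3.4.** *Let $\sigma\le1$ be simple. Put $\chi=\min_{j\ge2}\chi(\sigma_j,\sigma)$ and $d=\min_{j\ge2}|\alpha_j^2-\alpha^2|$. Then*

$$\frac1{2\chi}\le\hat\kappa_x\le\frac{4\xi^2}{\chi},\qquad\frac1{2d}\le\tilde\kappa_x\le\frac{2\xi^2}{d}.$$

*Proof.* By (1.5), $\|y\|/\|x\|$ and $\|z\|/\|x\|$ lie in $[1,\sqrt2]$. The upper bounds follow from (3.2) and from $\|\widetilde H\|\le\xi/d$, which is (3.5) with $V_2$ in place of $U_2$.

For the lower bounds, note that $\|PX_2h\|=\min_t\|tx+X_2h\|\ge\|h\|/\sqrt2$ for every $h$. The row of $H$ with index $j$ has norm at least $\tau_j/|d_j|\ge1/(\sqrt2\,\chi(\sigma_j,\sigma))$. The same row of $\widetilde H$ has norm at least $\beta/(\sqrt2\,|d_j|)$. It remains to use $\alpha+\beta\ge(\alpha+\beta)\beta\ge1$. ∎

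Thus, when $M$ is well conditioned and $\sigma\le1$, the accuracy of $x$ under (1.2) is decided by the gap between the values. Under (1.3) it is decided by the gap between the squares $\alpha_j^2$.

### 3.3 Clusters of generalized singular values

Suppose that the components with indices $1,\dots,\ell$ are desired, where $\ell<n$. In this subsection only, the subscript 2 refers to the indices $j>\ell$. Write $\alpha_j=\sin\theta_j$ with $\theta_j\in[0,\pi/2]$. Let $\Pi_x,\Pi_u,\Pi_v$ be the orthogonal projectors onto the complements of the spans of the desired $x_j$, $u_j$ and $v_j$.

Collect $\ell$ approximate eigenvectors in $\widehat Y=[\widehat U^T,\widehat X^T]^T$. Put $\widehat C=\operatorname{diag}(\sin\hat\theta_i)$ and $\widehat S=\operatorname{diag}(\cos\hat\theta_i)$, with smallest diagonal entries $\hat\alpha_{\min}$ and $\hat\beta_{\min}$. The residual is $R=\widehat A\widehat Y\widehat S-\widehat B\widehat Y\widehat C$.

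**Theorem 3.5.** *Assume that all $\hat\theta_i$ lie in $[\phi-h,\phi+h]\subset(0,\pi/2)$, and that $|\theta_j-\phi|\ge h+\gamma$ for $j>\ell$, where $\gamma>0$. Then, in every unitarily invariant norm $\|\cdot\|_*$,*

$$\|\Pi_x\widehat X\|_*\le\frac{4\xi^2\|R\|_*}{\hat\beta_{\min}\sin\gamma},\qquad\|\Pi_u\widehat U\|_*\le\Big(\frac{\sqrt2\,\xi}{\sin\gamma}+\frac\nu{\hat\alpha_{\min}}\Big)\|R\|_*,\qquad\|\Pi_vB\widehat X\|_*\le\frac{\sqrt2\,\xi\|R\|_*}{\sin\gamma}.$$

*Proof.* Let $J$ consist of the last $n-\ell$ rows of $X^{-1}\widehat X$, and put $L=U_2^T\widehat U$ and $Z=S_2J$. The two blocks of $R$ satisfy

$$C_2J\widehat S-L\widehat C=U_2^TR_1,\qquad C_2L\widehat S-S_2Z\widehat C=X_2^TR_2.\tag{3.8}$$

Premultiply the first equation by $S_2$, and add it to or subtract it from the second. For $T=L\pm Z$ this gives

$$C_2T\widehat S\mp S_2T\widehat C=\Omega,\qquad\Omega=[\pm S_2U_2^T,\ X_2^T]R,\qquad\|\Omega\|_*\le\sqrt2\,\xi\|R\|_*.$$

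We now use the separation argument of Davis and Kahan [3] and Wedin [20] in its chordal form [16]. Put $\Psi=\operatorname{diag}(\pm\theta_j-\phi)$ and $\Phi=\operatorname{diag}(\hat\theta_i-\phi)$. Comparing entries shows that

$$\sin\Psi\;T\cos\Phi-\cos\Psi\;T\sin\Phi=\pm\Omega.$$

We have $\sin(\theta_j+\phi)\ge|\sin(\theta_j-\phi)|\ge\sin(h+\gamma)$, and $h+\gamma\le\pi/2$. Solving for the first occurrence of $T$ and taking norms gives

$$\|T\|_*\le\frac{\|\Omega\|_*}{\sin(h+\gamma)\cos h}+\cot(h+\gamma)\tan h\,\|T\|_*.$$

This rearranges to $\sin\gamma\,\|T\|_*\le\|\Omega\|_*$. Hence both $\|L\|_*$ and $\|Z\|_*$ are at most $\sqrt2\,\xi\|R\|_*/\sin\gamma$.

The bounds for the left vectors follow from

$$\Pi_vB\widehat X=V_2Z,\qquad\Pi_u\widehat U=U_2L-U_0U_0^TR_1\widehat C^{-1}.$$

For the right vectors, (3.8) and $C_2^2+S_2^2=I$ give

$$J=S_2Z+C_2(L\widehat C+U_2^TR_1)\widehat S^{-1}.$$

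Since $1+\max_i\tan\hat\theta_i\le\sqrt2/\hat\beta_{\min}$ and $1\le\sqrt2\,\xi/\sin\gamma$, we get $\|J\|_*\le(2+\sqrt2)\,\xi\|R\|_*/(\hat\beta_{\min}\sin\gamma)$. Finally, $\Pi_x\widehat X=\Pi_xX_2J$. ∎

When $\widehat X$, $\widehat U$ and $B\widehat X$ have full column rank, multiplying each bound by the 2-norm of the corresponding pseudoinverse gives a bound for the sines of the canonical angles.

## 4 The choice between the two formulations

Upper bounds alone cannot rank the two formulations. We first compare directly the errors that each of them admits, for finite $\epsilon$.

**Theorem 4.1.** *Let $(\hat\sigma,\hat y)$ have backward error at most $\epsilon$ for (1.2), with $\hat v\ne0$, and put*

$$\tilde z=\begin{bmatrix}\hat\sigma B\hat x\\ \hat x\end{bmatrix}.$$

*Then $(1/\hat\sigma,\tilde z)$ yields the same approximations to $\sigma$, $x$ and $v$. Its backward error for (1.3) is at most*

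$$\tilde\epsilon=\frac{\|\hat y\|}{\hat\beta\|\tilde z\|}\,\epsilon.$$

*If $\hat\sigma\le1$ and $\sqrt2\,\epsilon<\hat\alpha$, then $\tilde\epsilon\le\sqrt2\,\epsilon\,(1-\sqrt2\,\epsilon/\hat\alpha)^{-1/2}$.*

*Proof.* The first block of $(\hat\alpha\widetilde B-\hat\beta\widetilde A)\tilde z$ is zero. By (2.4), the second block is $-(\hat\beta A^Tr_1+\hat\alpha r_2)/\hat\beta$, whose norm is at most $\|r\|/\hat\beta$. Lemma 2.1, applied to both pairs, gives the first claim.

If $\hat\sigma\le1$, then $\hat\beta^2\ge\frac12$. Using $\|\hat x\|\ge\|\hat v\|$ and (2.5), we obtain

$$\hat\beta^2\|\tilde z\|^2=\hat\beta^2\|\hat x\|^2+\hat\alpha^2\|\hat v\|^2\ge\tfrac12(\|\hat x\|^2+\|\hat v\|^2)\ge\tfrac12\big(1-\sqrt2\,\epsilon/\hat\alpha\big)\|\hat y\|^2.\qquad∎$$

In particular, suppose $\hat\sigma\le1$ and $\epsilon\le\hat\alpha/3$. Then every error in $\sigma$, $x$ and $v$ that (1.2) can commit with backward error $\epsilon$ can also be committed by (1.3) with backward error $2\epsilon$. No assumption on gaps or conditioning is involved.

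**Theorem 4.2.** *Let $\sigma<1$ be simple. Then*

$$\hat\kappa_\sigma<\tilde\kappa_\sigma,\qquad\hat\kappa_x\le\sqrt2\,\tilde\kappa_x,\qquad\hat\kappa_v\le\sqrt2\,\tilde\kappa_v,\qquad\hat\kappa_u\le2\sqrt2\,\tilde\kappa_u.$$

*In the other direction, $\tilde\kappa_x\le\hat\kappa_x/\alpha$ and $\tilde\kappa_u\le\hat\kappa_u/\alpha$. For simple $\sigma>1$, the same statements hold with the two formulations interchanged, together with $(\alpha,u)$ and $(\beta,v)$.*

*Proof.* By Theorem 3.3 and $\|x\|\ge\beta>\alpha$,

$$\tilde\kappa_\sigma-\hat\kappa_\sigma=\frac{(\beta^2-\alpha^2)(\|x\|^2-\alpha\beta)}{2\alpha\beta}>0.$$

The inequalities for $x$ and $v$ follow from Theorem 4.1 on letting $\epsilon\to0$. The two reverse inequalities follow from the first part of that theorem with the formulations interchanged, because $\|z\|/(\alpha\|y\|)\le1/\alpha$.

It remains to bound $\hat\kappa_u$. Put $N=\|C_2\widetilde H\|$. By Theorem 3.3 and (3.7),

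$$\hat\kappa_u=\frac{\|y\|}{\beta\|z\|}\cdot\frac{\max\{\alpha\|G\|,\nu\}}{N}\,\tilde\kappa_u,$$

where $N>0$ by the argument below. The first factor is at most $\sqrt2$, since

$$2\beta^2\|z\|^2-\|y\|^2=(2\beta^2-1)(\|x\|^2-\beta^2)\ge0.$$

For every $j\ge2$,

$$N\ge\beta\|D^{-1}C_2X_2^T\|\ge\beta\alpha_j^2/|d_j|.\tag{4.1}$$

A unit vector $w$ with $\|Aw\|=1$ has $\|Bw\|\le1$. Hence some $\sigma_k\ge1$, and $k\ne1$ because $\sigma<1$. For this index $0<d_k\le\beta^2\alpha_k^2$, so (4.1) gives $\beta N\ge1$. Consequently $\nu\le N$, and for every $j\ge2$,

$$\frac{\alpha^2\beta_j^2}{|d_j|}\le1+\frac{\beta^2\alpha_j^2}{|d_j|}\le2\beta N.$$

Treating the two block columns of $G$ separately, we obtain

$$\alpha^2\|G\|^2\le\max_j\frac{\alpha^4\beta_j^4}{d_j^2}+\alpha^2\beta^2\|D^{-1}C_2X_2^T\|^2\le(4\beta^2+\alpha^2)N^2\le4N^2.$$

The second factor is therefore at most 2. ∎

The constant $\sqrt2$ for $x$ cannot be lowered. For $A=\operatorname{diag}(\sigma,1)$ and $B=\operatorname{diag}(1,0)$, Theorem 3.3 gives $\hat\kappa_x=\sqrt2\,\tilde\kappa_x$.

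We next compare the better formulation with the GSVD problem itself. Define $\kappa_x^0,\kappa_u^0,\kappa_v^0$ as in Section 3.2, but for the exact vectors of $(A+\Delta A,B+\Delta B)$ with $\|\Delta A\|,\|\Delta B\|\le\epsilon$. These numbers measure the worst-case error of a method that is backward stable for $(A,B)$.

**Theorem 4.3.** *If $\sigma\le1$ is simple, then*

$$\hat\kappa_x\le4\|x\|\kappa_x^0,\qquad\hat\kappa_u\le4\|x\|\kappa_u^0,\qquad\hat\kappa_v\le4\|x\|\kappa_v^0.$$

*If $\sigma\ge1$ is simple, the same bounds hold for $\tilde\kappa_x,\tilde\kappa_u,\tilde\kappa_v$.*

*Proof.* We use a rank-two correction of the kind introduced by Kahan, Parlett and Jiang [10]; see also [18]. Scale $\hat y$ so that $\|\hat u\|=1$, put $t=\|\hat v\|$, and let

$$\Delta A=-\frac1{\hat\beta}\Big(\hat ur_2^T+(I-\hat u\hat u^T)\frac{r_1\hat x^T}{\|\hat x\|^2}\Big).$$

By (2.2), $(A+\Delta A)^T\hat u=\hat\sigma B^T\hat v$, and $(A+\Delta A)\hat x$ is a multiple of $\hat u$. Taking the inner product with $\hat u$ shows that the multiple is $\hat\sigma t^2$. Hence $\hat u$, $\hat v$ and $\hat x$ are, up to scaling, exact generalized singular vectors of $(A+\Delta A,B)$ for the value $\hat\sigma t$.

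The two terms of $\Delta A$ have orthogonal ranges, so

$$\|\Delta A\|\le\frac{\|r\|}{\hat\beta}\max\{1,\|\hat x\|^{-1}\}.$$

As $\epsilon\to0$, we have $\hat y\to y/\beta$ and $\hat\sigma t\to\sigma$, and the limit $\|x\|/\beta$ of $\|\hat x\|$ is at least 1. Therefore

$$\|\Delta A\|\le\big((1+\sigma)\|y\|/\beta+o(1)\big)\epsilon\le(4\|x\|+o(1))\epsilon,$$

where we used $\sigma\le1$, $\|y\|\le\sqrt2\|x\|$ and $1/\beta\le\sqrt2$. The claim follows from the definitions. ∎

For a pair scaled to unit norms, these results lead to the following strategy.

- If the desired generalized singular values are below 1, use (1.2).
- If they are above 1, use (1.3).
- If they lie on both sides of 1 and far from it, use each formulation on its own side.

In terms of the unscaled pair, the dividing value is $\|A\|/\|B\|$. Only these two norms are needed, and no smallest singular value has to be estimated.

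Theorem 4.2 also explains why the rule of [8] is reasonable under the hypothesis made there. If $B$ has full column rank, then $\sigma\le\kappa(B)$. Using (1.2) for a component with $\sigma>1$ then costs at most the factor $1/\beta\le(1+\kappa(B)^2)^{1/2}$ in the condition number of $x$.

All our statements concern eigenpairs with a given backward error, which Lemma 2.1 makes computable. A solver based on the Cholesky factorization of $\widehat B$ need not achieve a small backward error when $B$ is ill conditioned [2], and it does not apply when $B$ is rank deficient. For such a solver, $\kappa(B)$ can still enter through $\epsilon$; compare the error bounds in [1].

## 5 Examples

The examples below are analytic. The pairs are diagonal, so the rows of $H$ are mutually orthogonal, as are those of $G$. The condition numbers can then be read off from Theorem 3.3.

**Example 5.1.** Let $A=I_3$ and $B=\operatorname{diag}(1,\frac12,\delta)$ with $0<\delta\le\frac14$. This pair satisfies all the assumptions of [8].

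For $\sigma=2$ we have $\xi\le1$, $\beta=1/\sqrt5$, $\nu=0$ and $\chi\ge1/5$. Corollary 3.2 shows that $\hat\kappa_x,\hat\kappa_u,\hat\kappa_v<34$ for every $\delta$. In contrast, all three bounds in (1.4) grow like $\delta^{-2}$.

**Example 5.2.** Let $A=\operatorname{diag}(\delta,2\delta,1,1)$ and $B=\operatorname{diag}(1,1,\delta,2\delta)$. As $\delta\to0$, we have $\kappa(M)\to1$ while $\kappa(A)=\kappa(B)=1/\delta$.

For the smallest value $\sigma=\delta$, the rows with $j=2$ dominate. Here $\alpha\sim\delta$, $\alpha_2\sim2\delta$, $d_2\sim3\delta^2$, $\|y\|\to\sqrt2$ and $\|z\|\to1$. The leading terms of the condition numbers are as follows.

| Formulation | $\sigma$ | $x$ | $u$ | $v$ |
|---|---|---|---|---|
| (1.2) | $1$ | $\sqrt{10}/(3\delta)$ | $\sqrt{10}/(3\delta)$ | $\sqrt{10}/(3\delta)$ |
| (1.3) | $1/(2\delta)$ | $1/(3\delta^2)$ | $2/(3\delta^2)$ | $1/(3\delta^2)$ |

By symmetry, the largest value $\sigma=1/\delta$ gives the same table with the rows, and the columns $u$ and $v$, interchanged. Hence either formulation, if used for the whole pair, loses a factor of order $1/\delta$ in all four quantities of some component.

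The table for $\sigma=\delta$ is unchanged if the last two diagonal entries of $B$ are decreased further. So (1.2) remains the better choice for this component, however large $\kappa(B)/\kappa(A)$ is.

**Example 5.3.** Let $A=\operatorname{diag}(t\delta,2t\delta,1)$ and $B=\operatorname{diag}(t,t,1)$, with $0<t\le1$ and $0<\delta\le\frac14$. Take $\sigma=\delta$, and write $\asymp$ for equality up to absolute constants. Then

$$\xi=\|x\|\asymp\|x_2\|\asymp1/t,\qquad\alpha\asymp\alpha_2\asymp\chi\asymp\delta,\qquad d_2\asymp\delta^2.$$

The rows with $j=2$ give lower bounds, and Corollary 3.2 gives matching upper bounds:

$$\hat\kappa_x\asymp\hat\kappa_u\asymp\hat\kappa_v\asymp\frac{\xi^2}{\beta\chi},\qquad\tilde\kappa_x\asymp\tilde\kappa_u\asymp\tilde\kappa_v\asymp\frac{\xi^2}{\alpha\chi}.$$

Thus even the simplified bounds have the right order in the parameters.

Now perturb $A$ and $B$ by at most $\epsilon$ in $(\beta^2A^TA-\alpha^2B^TB)x=0$, and premultiply by $x_j^T$. To first order, the coefficient of $x_j$ in the change of $x$ is at most $(\|x\|+\|x_j\|)\epsilon/|d_j|$. For fixed $\delta$ this gives $\kappa_x^0=O(1/t)$, while $\hat\kappa_x$ and $\tilde\kappa_x$ have order $1/t^2$. So the factor $\|x\|$ in Theorem 4.3 cannot be removed for either formulation.

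## 6 Conclusions

For a given normwise backward error, the accuracy of the generalized singular vectors recovered from (1.2) and (1.3) is not governed by $\kappa(B)^2$ and $\kappa(A)^2$. It is controlled by the desired value, its chordal gap and the conditioning of the stacked matrix. We have proved bounds of this form for every pair with $M$ of full column rank, and we have determined the exact condition numbers for simple, finite, nonzero values.

After scaling to unit norms, (1.2) should be used for $\sigma<1$ and (1.3) for $\sigma>1$. In the first-order worst case, this choice is within a factor $2\sqrt2$ of the other formulation for every vector, and it can be better by an unbounded factor. If $M$ is well conditioned, it matches a backward stable GSVD method up to a modest factor, even when both $A$ and $B$ are ill conditioned.
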